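# The Exact Cost of Smoothing the ℓ0 Norm with Negative Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Weighted sparse decomposition with negative weights has been approached by minimizing a smoothed ℓ0 norm whose width tends to zero. We ask whether this limit solves the original problem. It need not, even under the known uniqueness condition. If the smoothing function φ is a mixture of exponentials, the worst-case error in the optimal value, per unit of negative weight, is exactly sup_t [φ(κt) − φ(t)], where κ is the circuit imbalance of the dictionary. When the spark is at least 3, this number is also the sharp optimality margin for recovering the solution. A concave φ gives the correct value for all data and weights exactly when the null space is that of a totally unimodular matrix. For every other dictionary, a family of smoothing functions gives the correct limiting value for all data and weights if and only if it is asymptotically scale invariant. Finally, for large Gaussian dictionaries with a fixed number of active and of negatively weighted atoms, we compute the limiting error of Gaussian smoothing, which has a sharp threshold. All results concern global minimization.**

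***Index Terms*—Weighted sparse decomposition, Negative weights, Smoothed ℓ0 norm, Circuit imbalance, Total unimodularity**

## I. Introduction

Let $\mathbf A$ be a real $n\times m$ matrix of rank $n<m$, with columns (atoms) $\mathbf a_i$. Given a weight vector $\mathbf w$, weighted sparse decomposition [1] is the problem

$$P_{0,\mathbf w}:\quad \min_{\mathbf s}\ \|\mathbf s\|_{0,\mathbf w}\triangleq\sum_{i:\,s_i\ne0}w_i\quad\text{s.t.}\quad \mathbf{As}=\mathbf b. \tag{1}$$

Delfi et al. [2] allowed some weights to be negative, so that the use of a likely atom is rewarded, and gave a uniqueness condition. They computed solutions with the WSL0 algorithm of [1], observing that its equations do not need positive weights. This algorithm replaces the cost by

$$F_\sigma(\mathbf s)=\sum_{i=1}^m w_i\,\phi(s_i/\sigma), \tag{2}$$

where typically $\phi(t)=1-e^{-t^2/2}$, and decreases $\sigma$ towards zero.

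For positive weights, this kind of smoothing is well understood. In the unweighted case, under the usual uniqueness assumptions, global minimizers converge to the sparsest solution for essentially every smoothing function [3, Theorem 1]. Exact continuous reformulations of ℓ0 problems are given in [4], [5].

With a negative weight, the cost in (1) is no longer lower semicontinuous. This difficulty is known in optimization. Dong, Ahn and Pang [6] study linear constraints on nonzero patterns and the convergence of their continuous approximations. Han, Cui and Pang [7] study stationarity without lower semicontinuity. To our knowledge, neither the size of the smoothing error in (1) nor the class of dictionaries for which it vanishes has been determined.

We address both questions. The error comes from entries of order $\sigma$, which disappear in the limit but still collect part of a reward in (2). We show that it is governed by the circuit imbalance, a condition number from linear programming [8], [9]. The main step is to round a null vector to the support of a random null vector, with controlled inclusion probabilities. Its ingredients are classical: conformal decomposition [10], the Hoffman–Kruskal theorem [11], and the exponential sampling familiar from transforms of ℓ1 metrics [12].

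Section II states the worst-case results and gives an example. Section III treats random dictionaries, and Section IV concludes. The proofs are collected in the appendix.

## II. Smoothing Gap and Recovery

### A. Theory

A *profile* is an even continuous function $\phi$, nondecreasing on $[0,\infty)$, with $\phi(0)=0$ and $\phi(t)\to1$ as $t\to\infty$. We call it *concave* if it is concave on $[0,\infty)$. We call it an *exponential mixture* if
$$\phi(t)=\mathbb E\,[1-e^{-\theta|t|}]$$
for a positive random variable $\theta$. Examples are $1-e^{-|t|}$ and $|t|^p/(1+|t|^p)$ with $0<p\le1$, the latter because $1/(1+t^p)$ is completely monotone.

Let $J_0$ be the optimal value of (1), and put
$$J_\phi\triangleq\lim_{\sigma\to0}\ \inf_{\mathbf{As}=\mathbf b}F_\sigma(\mathbf s),\qquad W\triangleq\sum_i\max(-w_i,0).$$
The limit exists and is at most $J_0$ (Lemma 1 in the appendix). The *smoothing gap* $\Gamma=\Gamma(\mathbf A,\phi)$ is the least constant such that

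$$J_0-J_\phi\le\Gamma\,W\qquad\text{for all }\mathbf b,\mathbf w. \tag{3}$$

A nonzero vector of $\ker\mathbf A$ with inclusion-minimal support is called *elementary*, and its support is a *circuit*. The *circuit imbalance* is
$$\kappa\triangleq\max\{|g_i/g_j|:\ \mathbf g\text{ elementary},\ g_j\ne0\}.$$
We have $\kappa=1$ if and only if $\ker\mathbf A=\ker\mathbf U$ for a totally unimodular matrix $\mathbf U$ [9, Theorem 3.4]. More generally, we call $\mathbf A$ *regular* if $\ker\mathbf A=\mathbf D\ker\mathbf U$ for such a $\mathbf U$ and a positive diagonal matrix $\mathbf D$. Finally, for $\lambda\ge1$ define
$$Q(\lambda)\triangleq\sup_{t>0}\,[\phi(\lambda t)-\phi(t)].$$

**Theorem 1:** For every $\mathbf A$ the following hold.

1. Every profile satisfies $Q(\kappa)\le\Gamma\le Q((m-n)\kappa)$.
2. Every exponential mixture satisfies
$$\Gamma=Q(\kappa). \tag{4}$$
3. Every concave profile satisfies $\Gamma\le4Q(\kappa)$, and it satisfies (4) if $\mathbf A$ is regular.

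*Remark 1:* Parts 2 and 3 do not involve the dimensions. Table I lists some values of $Q(\kappa)$, each obtained by a maximization in one variable.

TABLE I. THE GAP OF SOME PROFILES FOR $\kappa>1$

| $\phi(t)$, $t\ge0$ | $Q(\kappa)$ | Gap |
|---|---|---|
| $t^p/(1+t^p)$, $0<p\le1$ | $\tanh(\frac p4\ln\kappa)$ | $\Gamma=Q(\kappa)$ |
| $1-e^{-t}$ | $(1-\kappa^{-1})\,\kappa^{-1/(\kappa-1)}$ | $\Gamma=Q(\kappa)$ |
| $\min(t,1)$ | $1-\kappa^{-1}$ | $\Gamma=Q(\kappa)$ for regular $\mathbf A$ |
| $1-e^{-t^2/2}$ | $(1-\kappa^{-2})\,\kappa^{-2/(\kappa^2-1)}$ | $\Gamma\ge Q(\kappa)$ |

We next pass from values to solutions. Solutions $\mathbf s^\sigma$ of $\mathbf{As}=\mathbf b$ are *near-minimizers* if $F_\sigma(\mathbf s^\sigma)\to J_\phi$ as $\sigma\to0$. This includes global minimizers whenever they exist. If (1) has a unique solution $\mathbf s^*$, its *margin* is
$$\gamma\triangleq\min\{\|\mathbf s\|_{0,\mathbf w}-J_0:\ \mathbf{As}=\mathbf b,\ \mathbf s\ne\mathbf s^*\}>0.$$

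**Theorem 2:** Let $\phi$ be any profile.

1. If (1) has a unique solution $\mathbf s^*$ with margin $\gamma>\Gamma W$, then every family of near-minimizers satisfies $\|\mathbf s^\sigma-\mathbf s^*\|=O(\sigma)$.
2. Suppose that $\mathrm{Spark}(\mathbf A)\ge3$, that is, every circuit has at least three elements. Let $0<\gamma<Q(\kappa)$. There are $\mathbf b$ and $\mathbf w$, with a single negative weight equal to $-1$, such that (1) has a unique solution with margin $\gamma$ and all near-minimizers converge to a different vector.

*Remark 2:* For an exponential mixture and $\mathrm{Spark}(\mathbf A)\ge3$, the critical value of $\gamma/W$ is therefore exactly $Q(\kappa)$. This holds for each individual dictionary.

### B. Choice of the Smoothing Function

Call a smoothing *exact* on $\mathbf A$ if its optimal value tends to $J_0$ for all $\mathbf b$ and $\mathbf w$.

**Theorem 3:**

1. If $\kappa>1$, no profile is exact. If $\kappa=1$, every concave profile is exact.
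2. A profile with $\phi'(0)=0$, such as the Gaussian one, is exact if and only if $\kappa=1$ and the circuits of $\mathbf A$ are pairwise disjoint.
3. There are profiles $\phi_1,\dots,\phi_m$ for which $\sum_iw_i\phi_i(s_i/\sigma)$ is exact if and only if $\mathbf A$ is regular.
4. Let $\kappa>1$, and let $\phi_\sigma$ be profiles with $\phi_\sigma(t)\to1$ as $\sigma\to0$ for each $t\neq0$. Then $\sum_iw_i\phi_\sigma(s_i)$ is exact if and only if
$$\sup_{t>0}\,[\phi_\sigma(2t)-\phi_\sigma(t)]\to0. \tag{5}$$

*Remark 3:* If $2\le n\le m-2$ and every $n$ atoms are independent, then $\mathbf A$ is not regular (see F2 in the appendix). For these dictionaries, shrinking the width is never exact, even with a separate profile for each atom.

*Remark 4:* The remedy is to change the shape of the profile. Since $\tanh x\le x$, Theorems 1 and 2 show that $|t|^p/(1+|t|^p)$ recovers a unique solution whenever
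$$0<p\le1\qquad\text{and}\qquad p\,W\ln\kappa<4\gamma .$$
Such a $p$ can be chosen in advance for integer data. Integer weights give $\gamma\ge1$. If $\mathbf A$ has integer entries bounded by $a$ in absolute value, then $\kappa\le(a\sqrt n)^n$ by Cramer's rule and Hadamard's inequality.

### C. Example

Take the system used in [2] to show tightness, with new weights:
$$\mathbf A=\begin{bmatrix}1&1&0&0\\1&0&1&1\\0&1&1&0\end{bmatrix},\qquad \mathbf b=\begin{bmatrix}1\\2\\1\end{bmatrix},\qquad \mathbf w=(1,5,1,-5)^T.$$
The solutions of $\mathbf{As}=\mathbf b$ are $(\alpha,1-\alpha,\alpha,2-2\alpha)^T$. Their cost is $0$ for $\alpha=0$ and $2$ otherwise. All hypotheses of the uniqueness theorem of [2] hold: there is one negative weight, the solution has $n-1$ nonzero entries, and its cost is below the bound of that theorem, which equals $1$.

For the Gaussian profile and $t=(1-\alpha)/\sigma$,
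$$F_\sigma=2\phi(\alpha/\sigma)-5\big(e^{-t^2/2}-e^{-2t^2}\big).$$
This is below $-0.35$ at $t=1$ and above $-0.06$ for $|t|\ge3$. Hence every global minimizer has $|1-\alpha|<3\sigma$. The minimizers converge to $(1,0,1,0)^T$, whose support is disjoint from that of the true solution.

Here $\kappa=2$ and $m-n=1$, so $\Gamma=Q(2)\approx0.47$, which exceeds $\gamma/W=0.4$. The profile $|t|/(1+|t|)$ has $\Gamma\approx0.17$ and recovers the true solution.

## III. An Application to Random Dictionaries

The weights that give the lower bounds of Section II are chosen with knowledge of $\mathbf A$. For Gaussian smoothing, the error also appears with weights fixed in advance.

Let $\mathbf A$ have independent $\mathcal N(0,1/n)$ entries, where $n\to\infty$ and $n/(m-n)\to\rho\in(0,\infty)$. Fix finite index sets $S$ and $N$, a vector $\mathbf s^0$ with support $S$, and numbers $u_j>0$ for $j\in N$. Put $\mathbf b=\mathbf A\mathbf s^0$, $w_j=-u_j$ on $N$, and $w_i=1$ elsewhere.

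**Theorem 4:** In this setting the following limits hold in probability.

1. For $\phi(t)=1-e^{-t^2/2}$,
$$J_0-J_\phi\to\sum_{j\in N\setminus S}h_\rho(u_j),\qquad h_\rho(u)=\begin{cases}0,&u\le\rho,\\ u-\rho-\rho\ln(u/\rho),&u>\rho.\end{cases}$$
2. For every concave profile, $J_0-J_\phi\to0$.

*Remark 5:* Gaussian smoothing thus credits $h_\rho(u)$ for an atom of weight $-u$ that the solution does not use. Above the threshold $u=\rho$, the net reward for using the atom is only $\rho(1+\ln(u/\rho))$. For $m=3n$, a weight of $-5$ acts in this sense like a weight of about $-1.65$.

## IV. Conclusion

With negative weights, the limit of the smoothed ℓ0 problem depends on the shape of the smoothing function. For exponential mixtures, the circuit imbalance determines the worst-case error exactly. We also characterized when smoothing is exact, and gave profiles that recover a unique solution for any dictionary.

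Two questions remain open. We do not know whether (4) holds for every concave profile on non-regular dictionaries, where we proved it only up to a factor of 4. We also have not analyzed whether the iterates of a descent method reach a global minimizer.

## Appendix

Write $w(S)=\sum_{i\in S}w_i$. A set is *feasible* if it is the support of a solution of $\mathbf{As}=\mathbf b$. It is *cyclic* if it is the support of a vector in $\ker\mathbf A$, so the empty set is cyclic. For all but finitely many $t$, the support of $\mathbf v+t\mathbf z$ is the union of the supports of $\mathbf v$ and $\mathbf z$. Hence unions of cyclic sets are cyclic, and the union of a feasible set and a cyclic set is feasible.

We use three known facts.

- **F1** [10]. Every $\mathbf z\in\ker\mathbf A$ is a sum of at most $m-n$ elementary vectors $\mathbf g^k$ with $|z_i|=\sum_k|g^k_i|$ for all $i$.
- **F2** (Tutte's theorems and unique representability of binary matroids [13, Ch. 6]). The matrix $\mathbf A$ is non-regular if and only if its column matroid has a $U_{2,4}$ minor. Explicitly, this means that there are a set $I$ of $n-2$ atoms and four further atoms, say $1,\dots,4$, such that all six determinants $p_{ij}=\det[\mathbf A_I,\mathbf a_i,\mathbf a_j]$, $1\le i<j\le4$, are nonzero.
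- **F3** [11]. If $\mathbf U$ is totally unimodular, every $\mathbf x\in\ker\mathbf U$ is a convex combination of integer vectors of $\ker\mathbf U$ lying between $\lfloor\mathbf x\rfloor$ and $\lceil\mathbf x\rceil$.

**Lemma 1:** There is $\delta>0$, depending only on $\mathbf A$ and $\mathbf b$, such that for every solution $\mathbf s$ of $\mathbf{As}=\mathbf b$ there is a solution $\mathbf v$ with $|s_i|\ge\delta$ on $\operatorname{supp}\mathbf v$. Moreover,
$$J_\phi=\min_{S\text{ feasible}}\Big[w(S)+\inf_{\mathbf z\in\ker\mathbf A}\sum_{i\notin S}w_i\phi(z_i)\Big]\le J_0. \tag{6}$$

*Proof:* Choose $\delta$ so that $\delta\sum_i\|\mathbf a_i\|$ is less than the distance from $\mathbf b$ to every span of atoms that does not contain $\mathbf b$. Then the atoms with $|s_i|\ge\delta$ span a space containing $\mathbf b$, which gives $\mathbf v$.

With $S=\operatorname{supp}\mathbf v$ and $\mathbf z=(\mathbf s-\mathbf v)/\sigma$, we have
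$$F_\sigma(\mathbf s)\ge w(S)+\sum_{i\notin S}w_i\phi(z_i)-\|\mathbf w\|_1\big(1-\phi(\delta/\sigma)\big). \tag{7}$$
So the lower limit of $\inf F_\sigma$ is at least the minimum in (6).

Conversely, for any fixed solution $\mathbf v$ with support $S$ and any $\mathbf z\in\ker\mathbf A$, the value $F_\sigma(\mathbf v+\sigma\mathbf z)$ tends to $w(S)+\sum_{i\notin S}w_i\phi(z_i)$. This proves the equality in (6). Taking $\mathbf z=\mathbf 0$ gives the inequality. ■

**Lemma 2:** Let $\varepsilon\ge0$. Then $\Gamma\le\varepsilon$ if and only if, for all $\mathbf w$, all index sets $S$ and all $\mathbf z\in\ker\mathbf A$, some cyclic set $X$ satisfies
$$w(S\cup X)\le w(S)+\sum_{i\notin S}w_i\phi(z_i)+\varepsilon W. \tag{8}$$
In particular, $\Gamma\le\varepsilon$ if every $\mathbf z\in\ker\mathbf A$ admits a random cyclic set $X$ with
$$\phi(z_i)-\varepsilon\le\Pr(i\in X)\le\phi(z_i)\quad\text{for all }i. \tag{9}$$

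*Proof:* Suppose that $\Gamma\le\varepsilon$. Apply (3) with $\mathbf b=\mathbf 0$ and with the weights on $S$ replaced by zero, which does not increase $W$. For this instance $J_0=\min_Xw(X\setminus S)$ over cyclic $X$, and $J_\phi\le\sum_{i\notin S}w_i\phi(z_i)$. This gives (8).

Conversely, for feasible $S$ the left side of (8) is at least $J_0$, so (6) gives $\Gamma\le\varepsilon$.

Under (9), the expectation of $w(S\cup X)$ is at most the right side of (8). To see this, use the upper bound in (9) for positive weights and the lower bound for negative ones. ■

### Proof of Theorem 1

*Lower bound.* Let $\mathbf g$ be elementary with support $C$, and let $i\ne j$ lie in $C$. Take
$$\mathbf b=\mathbf 0,\qquad w_i=-1,\quad w_j=1,\quad w_l=0\ \ (l\in C\setminus\{i,j\}),\quad w_l=2\ \ (l\notin C). \tag{10}$$
A nonempty cyclic set either equals $C$ or contains an index outside $C$, so $J_0=0$. On the other hand,
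$$J_\phi\le\phi(tg_j)-\phi(tg_i)\quad\text{for every }t.$$
If $\kappa>1$, choosing $|g_i/g_j|=\kappa$ gives $\Gamma\ge Q(\kappa)$. If $\kappa=1$, then $Q(\kappa)=0$ and there is nothing to prove.

For the upper bounds, fix $\mathbf z\in\ker\mathbf A$ and decompose it by F1. Let $C_k$ be the support of $\mathbf g^k$, and let $c_k=\min_{i\in C_k}|g_i^k|$. Then $c_k\le|g_i^k|\le\kappa c_k$ on $C_k$. In each case we verify (9).

*Part 1.* Let $\hat y_i$ be the largest $c_k$ with $i\in C_k$, or $0$ if there is none. Then
$$\hat y_i\le|z_i|\le(m-n)\kappa\,\hat y_i.$$
Draw $\zeta$ uniformly from $[0,1]$, and let $X$ be the union of the $C_k$ with $\phi(c_k)>\zeta$. Then $\Pr(i\in X)=\phi(\hat y_i)$, so (9) holds with $\varepsilon=Q((m-n)\kappa)$.

*Part 2.* Put $y_i=\sum_{k:\,i\in C_k}c_k$. Since the decomposition has no cancellation,
$$y_i\le|z_i|\le\kappa y_i. \tag{11}$$
Draw $\theta$. Given $\theta$, select each $k$ independently with probability $1-e^{-\theta c_k}$, and let $X$ be the union of the selected $C_k$. Then
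$$\Pr(i\in X)=\mathbb E\Big[1-\prod_{k:\,i\in C_k}e^{-\theta c_k}\Big]=\phi(y_i).$$
By (11), (9) holds with $\varepsilon=Q(\kappa)$.

*Part 3.* A concave profile can be written as $\phi(t)=\mathbb E\min(|t|/\tau,1)$, where $\tau>0$ has law $\tau\,d(-\phi'(\tau))$. We distinguish two cases.

(a) *$\mathbf A$ is regular*, say $\ker\mathbf A=\mathbf D\ker\mathbf U$ with $\mathbf D=\operatorname{diag}(d_i)$. Two distinct indices in the same connected component of the column matroid lie in a common circuit [9, Proposition 2.2]. Elementary vectors of $\mathbf U$ have constant magnitude on their supports, so $d_i/d_j\le\kappa$ within each component. The null space is a direct sum over the components. We may therefore rescale $\mathbf D$ on each component and assume that $1\le d_i\le\kappa$ for all $i$.

For fixed $\tau$, F3 gives a random integer vector $\mathbf Y\in\ker\mathbf U$ with mean $\mathbf x=\mathbf D^{-1}\mathbf z/\tau$ and with $Y_i\in\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$. Its support is cyclic, and $\Pr(Y_i\ne0)=\min(|x_i|,1)$. The vectors of inclusion probabilities of random cyclic sets form a polytope, so we may average over $\tau$. This gives $X$ with $\Pr(i\in X)=\phi(z_i/d_i)$, and (9) holds with $\varepsilon=Q(\kappa)$.

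(b) *$\mathbf A$ is not regular.* The determinants in F2 satisfy
$$p_{12}p_{34}-p_{13}p_{24}+p_{14}p_{23}=0.$$
In absolute value, one term is the sum of the other two. After relabeling, $|p_{12}/p_{13}|\cdot|p_{34}/p_{24}|\ge2$. By Cramer's rule each factor is a ratio of two entries of an elementary vector. Hence $\kappa\ge\sqrt2$.

Let $\xi$ be independent of $\tau$, with density $xe^{-x}$ on $(0,\infty)$. Direct integration gives $\mathbb E\min(t/\xi,1)=1-e^{-t}$ for $t\ge0$. Therefore the exponential mixture $\psi(t)=\mathbb E[1-e^{-|t|/\tau}]$ satisfies $\psi(t)=\mathbb E\,\phi(t/\xi)$. Also $\psi\le\phi$, because $1-e^{-t}\le\min(t,1)$.

The construction of Part 2, applied to $\psi$, gives $X$ with $\Pr(i\in X)=\psi(y_i)\le\phi(z_i)$. Let $K$ be the number of integers $k\ge0$ with $2^{k/2}<\xi$. Then $\xi\le2^{K/2}\le\kappa^K$, and by (11),
$$\phi(z_i)-\psi(y_i)\le\mathbb E\big[\phi(\kappa y_i)-\phi(\kappa^{-K}y_i)\big]\le(1+\mathbb EK)\,Q(\kappa).$$
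Finally, $\mathbb EK=\sum_{k\ge0}\Pr(\xi>2^{k/2})$, where $\Pr(\xi>x)=(1+x)e^{-x}$. The first five terms sum to less than $2.1$. Since $\mathbb E\xi^2=6$, the remaining terms sum to at most $\sum_{k\ge5}6\cdot2^{-k}=3/8$. Thus $\mathbb EK<3$, and (9) holds with $\varepsilon=4Q(\kappa)$. ■

### Proof of Theorem 2

*Part 1.* Let $S^*=\operatorname{supp}\mathbf s^*$. Its atoms are independent, since otherwise a small perturbation of $\mathbf s^*$ would be a second solution with the same support.

Suppose that $\|\mathbf s^\sigma-\mathbf s^*\|/\sigma\to\infty$ along a sequence $\sigma\to0$. Take $\mathbf v^\sigma$ from Lemma 1 and put $\mathbf z^\sigma=(\mathbf s^\sigma-\mathbf v^\sigma)/\sigma$. Along a subsequence, $\operatorname{supp}\mathbf v^\sigma$ is a fixed set $T$.

- If $T\not\subseteq S^*$, put $S=T$.
- If $T\subseteq S^*$, then $\mathbf v^\sigma=\mathbf s^*$ and $\|\mathbf z^\sigma\|\to\infty$. Along a further subsequence, $\mathbf z^\sigma/\|\mathbf z^\sigma\|$ tends to a nonzero $\mathbf u\in\ker\mathbf A$. Put $S=S^*\cup\operatorname{supp}\mathbf u$.

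In both cases $S$ is feasible and $S\not\subseteq S^*$. Moreover, $\phi(s_i^\sigma/\sigma)\to1$ on $S$, and $s_i^\sigma/\sigma=z_i^\sigma$ off $S$. For every cyclic $X$, the set $S\cup X$ is feasible and differs from $S^*$, so its weight is at least $J_0+\gamma$. Now (8) gives
$$F_\sigma(\mathbf s^\sigma)\ge J_0+\gamma-\Gamma W-o(1).$$
This contradicts $F_\sigma(\mathbf s^\sigma)\to J_\phi\le J_0$.

*Part 2.* Since $Q(\kappa)>0$, we have $\kappa>1$. Take $\mathbf g,C,i,j$ with $|g_i/g_j|=\kappa$, and a third index $k\in C$. Use the weights in (10), except that $w_k=\gamma$, and let $\mathbf b=\mathbf a_k$.

Let $\mathbf e_k$ be the $k$th unit vector. The solutions supported in $C$ are $\mathbf e_k+t\mathbf g$. Their supports are $\{k\}$, $C$ and $C\setminus\{k\}$, with costs $\gamma$, $\gamma$ and $0$. All other solutions cost at least $1>\gamma$. So $\mathbf s^*=\mathbf e_k-\mathbf g/g_k$ is the unique solution of (1), and its margin is $\gamma$.

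Taking $S=\{k\}$ and $\mathbf z=t\mathbf g$ in (6) gives $J_\phi\le\gamma-Q(\kappa)<0$. Thus near-minimizers satisfy $F_\sigma(\mathbf s^\sigma)\le-\eta$ for some $\eta>0$ and all small $\sigma$. The only negative term of $F_\sigma$ is at least $-1$, so $\phi(s_l^\sigma/\sigma)\le1-\eta$ whenever $w_l\ge1$.

Hence $s_l^\sigma=O(\sigma)$ for all $l\notin C\setminus\{j\}$. The atoms in $C\setminus\{j\}$ are independent and include $\mathbf a_k$. It follows that $\mathbf s^\sigma\to\mathbf e_k\ne\mathbf s^*$. ■

### Proof of Theorem 3

*Part 1.* If $\kappa>1$ and $Q(\kappa)=0$, then $\phi(t)=\phi(t/\kappa^k)\to0$ as $k\to\infty$ for every $t$, which is impossible. Both claims now follow from Theorem 1.

*Part 2.* Suppose that $\kappa=1$ and the circuits are disjoint. Every null vector is then a sum of elementary vectors with disjoint supports $C_k$ and constant magnitudes $c_k$. Selecting $C_k$ with probability $\phi(c_k)$ gives (9) with $\varepsilon=0$.

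Conversely, suppose that $\phi$ is exact. Then $\kappa=1$ by Part 1. Row operations and a column permutation bring $\mathbf A$ to the form $[\mathbf I\,|\,\mathbf E]$, with entries in $\{0,\pm1\}$ [9, Proposition 3.1]. If no row of $\mathbf E$ has two nonzero entries, the standard basis of the null space has disjoint supports. These supports are then the only circuits, as required.

Otherwise, let row $i$ of $\mathbf E$ have two nonzero entries. Take $\mathbf b=\mathbf 0$, $w_i=-1$, weight $0$ on the other columns of $\mathbf I$, and weight $1$ on the columns of $\mathbf E$. Every nonempty cyclic set contains a column of $\mathbf E$, so $J_0=0$. Set the two corresponding coordinates to $\pm t$, with suitable signs, and the other coordinates belonging to $\mathbf E$ to zero. This determines a null vector with $|z_i|=2t$.

Exactness now forces $\phi(2t)\le2\phi(t)$ for all $t>0$. Then $\phi(t)\le2^k\phi(2^{-k}t)\to0$, because $\phi'(0)=0$. This is a contradiction.

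*Part 3.* If $\ker\mathbf A=\mathbf D\ker\mathbf U$, take $\phi_i(t)=\phi(t/d_i)$ with $\phi$ concave, and apply Part 1 to $\mathbf{AD}$.

Conversely, exactness on the instance (10) gives $\phi_i(tg_i)\le\phi_j(tg_j)$ for all $t$. Exchanging $i$ and $j$ gives equality. Put
$$d_i=\min\{t>0:\phi_i(t)\ge1/2\}.$$
Then $|g_i|/d_i=|g_j|/d_j$ for every elementary $\mathbf g$ and all $i,j$ in its support. So $\mathbf{AD}$ has circuit imbalance $1$, and $\mathbf A$ is regular.

*Part 4.* Let $Q_\sigma$ be the function $Q$ of the profile $\phi_\sigma$. It is nondecreasing and satisfies $Q_\sigma(\lambda\lambda')\le Q_\sigma(\lambda)+Q_\sigma(\lambda')$. Hence, if $Q_\sigma(\lambda)\to0$ for one $\lambda>1$, the same holds for all $\lambda>1$.

Exactness on the instance (10), with $|g_i/g_j|=\kappa$, forces $Q_\sigma(\kappa)\to0$. This gives (5).

Conversely, assume (5). Apply (7) with unit width, (8) and Theorem 1 to the profile $\phi_\sigma$. Every solution $\mathbf s$ then satisfies
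$$\sum_iw_i\phi_\sigma(s_i)\ge J_0-W\,Q_\sigma((m-n)\kappa)-\|\mathbf w\|_1\big(1-\phi_\sigma(\delta)\big).$$
The right side tends to $J_0$. Evaluating the left side at a solution of (1) gives the matching upper limit. ■

### Proof of Theorem 4

Put $L=S\cup N$ and let $R$ be its complement. Almost surely every $n$ atoms are independent, so every feasible set other than $S$ has more than $n-|S|$ elements. For large $n$, such sets attain the minimum in neither (1) nor (6). Hence $J_0=w(S)$ and
$$J_0-J_\phi=\sup_{\mathbf z\in\ker\mathbf A}H(\mathbf z),\qquad H(\mathbf z)=\sum_{j\in N\setminus S}u_j\phi(z_j)-\sum_{i\in R}\phi(z_i).$$
Since $H(\mathbf 0)=0$, only vectors with $\sum_{i\in R}\phi(z_i)\le W$ matter for upper bounds. Below, $O(1)$ and $o(1)$ are meant in probability, uniformly over these vectors.

Let $\mathbf G=\mathbf A_R\mathbf A_R^T$ and $\mathbf M=\mathbf A_R^T\mathbf G^{-1}\mathbf A_L$. We need the following estimates.

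- $\|\mathbf A\|$ and $\|\mathbf G^{-1}\|$ are $O(1)$, by the standard bounds on extreme singular values of Gaussian matrices [14].
- The entries of $\mathbf A^T\mathbf A-\mathbf I$ are uniformly $o(1)$, by concentration and a union bound.
- $\mathbf M^T\mathbf M\to\rho\mathbf I$. Indeed, for a fixed unit vector $\mathbf x$, the quantity $\|\mathbf{Mx}\|^2=(\mathbf A_L\mathbf x)^T\mathbf G^{-1}(\mathbf A_L\mathbf x)$ is distributed as a ratio $\chi^2_n/\chi^2_{|R|-n+1}$ [15, Sec. 3.2]. This tends to $\rho$, and polarization gives the claim.
- The entries of $\mathbf M$ are uniformly $o(1)$. Given $\mathbf A_R$, each of these $O(n)$ entries is centered Gaussian with variance $\|\mathbf G^{-1}\mathbf a_i\|^2/n\le\|\mathbf G^{-1}\|/n$.

Fix $\varepsilon>0$, and note that $\phi(\varepsilon)>0$ in both parts. Let $B=\{i\in R:|z_i|>\varepsilon\}$ and $\mathbf y=\mathbf z_{R\setminus B}$. Then $|B|\le W/\phi(\varepsilon)$, so the Gram matrix of the atoms in $L\cup B$ is $\mathbf I+o(1)$. Also,
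$$\mathbf A_{L\cup B}\,\mathbf z_{L\cup B}=-\mathbf A_{R\setminus B}\,\mathbf y. \tag{12}$$

*Part 1.* For $|t|\le\varepsilon$ we have $\phi(t)\ge e^{-\varepsilon^2/2}\,t^2/2$. Hence $\|\mathbf y\|=O(1)$, and (12) gives $\|\mathbf z_{L\cup B}\|=O(1)$.

Put $\mathbf x=\mathbf z_L$ and multiply $\mathbf{Az}=\mathbf 0$ by $\mathbf x^T\mathbf A_L^T\mathbf G^{-1}$. The indices in $B$ contribute $o(1)$, so
$$\|\mathbf{Mx}\|^2=-\langle\mathbf{Mx},\mathbf z_R\rangle\le\tfrac12\|\mathbf{Mx}\|^2+\tfrac12\|\mathbf y\|^2+o(1).$$
Thus $\|\mathbf y\|^2\ge\rho\|\mathbf x\|^2-o(1)$. Elementary calculus gives
$$h_\rho(u)=\max_t\,[u\phi(t)-\rho t^2/2]. \tag{13}$$
With $\rho'=\rho e^{-\varepsilon^2/2}$, it follows that
$$H(\mathbf z)\le\sum_{j\in N\setminus S}h_{\rho'}(u_j)+o(1).$$
Letting $\varepsilon\to0$ proves the upper bound.

For the lower bound, let $x_j$ attain (13) with $u=u_j$ for $j\in N\setminus S$, and let $x_j=0$ on $S$. Set $\mathbf z_L=\mathbf x$ and $\mathbf z_R=-\mathbf{Mx}$. This is a null vector, and $\phi(t)\le t^2/2$ gives
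$$H(\mathbf z)\ge\sum_{j\in N\setminus S}h_\rho(u_j)-o(1).$$

*Part 2.* Concavity gives $\phi(t)\ge|t|\,\phi(\varepsilon)/\varepsilon$ for $|t|\le\varepsilon$, so $\|\mathbf y\|_1=O(1)$. Multiply (12) by $\mathbf A_{L\cup B}^T$. Inner products of distinct atoms are uniformly $o(1)$, so $\|\mathbf z_{L\cup B}\|=o(1)$. Hence $H(\mathbf z)\le o(1)$, while $H(\mathbf 0)=0$. ■

## References

[1] M. Babaie-Zadeh, B. Mehrdad, and G. B. Giannakis, "Weighted sparse signal decomposition," in *Proc. ICASSP*, 2012, pp. 3425–3428.

[2] G. Delfi, S. Aziznejad, S. Amani, M. Babaie-Zadeh, and C. Jutten, "A generalization of weighted sparse decomposition to negative weights," in *Proc. EUSIPCO*, 2017.

[3] H. Mohimani, M. Babaie-Zadeh, and C. Jutten, "A fast approach for overcomplete sparse decomposition based on smoothed ℓ0 norm," *IEEE Trans. Signal Process.*, vol. 57, no. 1, pp. 289–301, 2009.

[4] G. M. Fung and O. L. Mangasarian, "Equivalence of minimal ℓ0 and ℓp norm solutions of linear equalities, inequalities and linear programs for sufficiently small p," *J. Optim. Theory Appl.*, vol. 151, 2011.

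[5] E. Soubies, L. Blanc-Féraud, and G. Aubert, "A unified view of exact continuous penalties for ℓ2-ℓ0 minimization," *SIAM J. Optim.*, vol. 27, 2017.

[6] H. Dong, M. Ahn, and J.-S. Pang, "Structural properties of affine sparsity constraints," *Math. Program.*, vol. 176, 2019.

[7] S. Han, Y. Cui, and J.-S. Pang, "Analysis of a class of minimization problems lacking lower semicontinuity," Optimization Online, 2023.

[8] D. Dadush, S. Huiberts, B. Natura, and L. A. Végh, "A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix," in *Proc. STOC*, 2020.

[9] F. Ekbatani, B. Natura, and L. A. Végh, "Circuit imbalance measures and linear programming," arXiv:2108.03616, 2021.

[10] R. T. Rockafellar, "The elementary vectors of a subspace of R^N," in *Combinatorial Mathematics and Its Applications*. Univ. of North Carolina Press, 1969, pp. 104–127.

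[11] A. J. Hoffman and J. B. Kruskal, "Integral boundary points of convex polyhedra," in *Linear Inequalities and Related Systems*. Princeton Univ. Press, 1956, pp. 223–246.

[12] M. Deza and M. Laurent, *Geometry of Cuts and Metrics*. Springer, 1997.

[13] J. Oxley, *Matroid Theory*, 2nd ed. Oxford Univ. Press, 2011.

[14] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. Elsevier, 2001.

[15] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
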